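# NONLINEAR FILTERING FOR MEAN-FIELD PROCESSES WITHOUT STABILITY HYPOTHESES. GROWTH OF THE PARTICLE ERROR AND CLOSURE BY THE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete time signal in $\mathbb R^m$ whose drift depends on its own conditional law through a bounded measurable kernel. The noises are additive and Gaussian, the sensor function and the outward drift are bounded, and the initial law has an exponential moment. Baehr's theorem bounds the error of an $N$ particle filter at time $n$ by $C_n/\sqrt N$, with $C_n$ unspecified. Without any mixing or stability hypothesis, we prove that the mean square error, averaged over the observations, is at most $Cn^{m+1}(1+\lambda)^n/N$. The exponent $\lambda$ is explicit and is bounded independently of the sensor. If the drift uses the filter and the kernel is Lipschitz in the observed quantity, $\lambda$ tends to zero with the observation noise. If the drift uses the predicted mean of that quantity and an explicit gain is less than 1, then $\lambda=0$. For bounds uniform over our class of models, the threshold 1 and the order 2 of the moment are optimal, and so is the factor $n^{m+1}$ up to logarithms.

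**Résumé.** On considère un signal à temps discret dans $\mathbb R^m$ dont la dérive dépend de sa loi conditionnelle par un noyau borné. Les bruits sont additifs et gaussiens, la fonction d'observation et la dérive sortante sont bornées, et la loi initiale a un moment exponentiel. Sans hypothèse de stabilité, l'erreur quadratique du filtre à $N$ particules, moyennée sur les observations, est majorée par $Cn^{m+1}(1+\lambda)^n/N$, avec $\lambda$ explicite. Lorsque la dérive utilise la moyenne prédite de la grandeur observée, $\lambda$ est nul en dessous d'un seuil, optimal sur la classe de modèles considérée.

**Mathematics Subject Classification.** 65C35; 65C05; 60G35; 62M20.

*Keywords and phrases:* nonlinear filtering, mean-field process, particle approximation, relative entropy.

## INTRODUCTION

Local stochastic models of a random medium contain mean-field terms, which a filter has to estimate together with the state. Baehr [3] studies two ways of doing this. In the first, the drift uses the a priori law, which is learned by $d$ auxiliary particles, and the $L^p$ error of an $N$ particle filter is of order $C_n/\sqrt N+C_n'/\sqrt d$ ([3], Theorem 3.2). In the second, the model is closed with the filter itself, and the error is of order $C_n/\sqrt N$ ([3], Theorem 3.3). The constants come from an induction which multiplies the error at each step by a factor depending on the likelihood. It therefore asks for exponentially many particles, even when there is no interaction. The article ends by asking for a characterization of the closure by observations.

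For general mean-field models, the estimates of Del Moral and Rio [8] and of Vuckovic [16] are expressed through Lipschitz constants of the limiting flow. Awadelkarim and Jasra [2] treat the a priori law on a fixed horizon. Du, Li and Ye [10] treat a continuous time signal driven by its filter, on a fixed horizon and with a logarithmic rate in $N$. Long time estimates are known when the mutation does not depend on the law, under mixing [7], Lyapunov or local Doeblin conditions ([17], [9]), or confinement by the likelihood [6]. A random walk with a bounded drift and a bounded sensor need satisfy none of these conditions.

We keep the algorithm of [3], with constant noise levels and an initial law having an exponential moment. For a class $\mathcal H$ of test functions with entropy integral $I(\mathcal H)$, we prove
$$\mathbb E\|\eta_n^N-\eta_n\|_{\mathcal H}^2\le \frac CN\Big[I(\mathcal H)^2+n^{m+1}(1+\lambda)^n\Big].\tag{1}$$
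The expectation includes the observations, and $C$ does not depend on $n$ or $N$. Selection thus contributes only a polynomial factor. The exponent $\lambda$ is due to the interaction alone, and observing the interacting quantity can reduce it or cancel it. To our knowledge, neither fact was known.

The proof lets the particles generate the observations, and estimates a relative entropy under this artificial law. Weighting a particle system by its own likelihood estimate is an idea from particle MCMC [1]; see [11] for related divergence bounds. The dissipation of relative entropy by observations is due to Clark, Ocone and Coumarbatch [4]. The entropy treatment of bounded kernels follows the spirit of [12] and [13]. Our contribution is to balance this dissipation against the mean-field error, with a sampling cost of order $1/N$ at each step.

Section 1 defines the model and the algorithm. Section 2 gives the local estimates. Section 3 proves (1) and its counterpart for two particle systems. Section 4 computes $\lambda$ for observed interactions and gives lower bounds.

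## 1. MEAN-FIELD SIGNALS CLOSED BY THE OBSERVATIONS

We write $\varphi$ for the standard Gaussian density in any dimension, and we identify an absolutely continuous measure with its density. For a signed measure $\mu$, let $\|\mu\|_V=\sup_{|f|\le V}|\mu(f)|$ and $\|\mu\|=\|\mu\|_1$. The relative entropy is denoted $\mathrm{Ent}(\nu|\mu)$. We use its chain rule, its convexity, the data processing inequality, and the classical bounds
$$\|\nu-\mu\|^2\le2\,\mathrm{Ent}(\nu|\mu),\qquad \int(\sqrt{d\nu}-\sqrt{d\mu})^2\le\mathrm{Ent}(\nu|\mu),\qquad \nu(f)-\log\mu(e^f)\le\mathrm{Ent}(\nu|\mu).\tag{2}$$

**Definition 1.1** (Closed signal). Let $h_n:\mathbb R^m\to\mathbb R^r$ and $B_n,F_n:\mathbb R^m\times\mathbb R^m\to\mathbb R^m$ be Borel functions, which may also depend measurably on $Y_0,\dots,Y_{n-1}$. For $y\in\mathbb R^r$ and a probability measure $\mu$, put
$$g_y(x)=\varphi(y-h_n(x)),\qquad \mu^y(f)=\mu(g_yf)/\mu(g_y),$$
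and let $\mu g$ be the density $y\mapsto\mu(g_y)$. Set $\mu^\circ=\mu^y$ for the *filter closure* and $\mu^\circ=\mu$ for the *predictor closure*. Define
$$T_\mu(x)=F_n\Big(x,\int B_n(x,z)\,\mu^\circ(dz)\Big),\qquad \Phi(\mu)(x')=\int\varphi(x'-T_\mu(x))\,\mu^y(dx).$$
We omit $n$ and $y$ from the notation. At time $n$ these maps are used with $y=Y_n$. The closed signal is given by $X_0\sim\eta_0$ and
$$Y_n=h_n(X_n)+W_n',\qquad X_{n+1}=T_{\eta_n}(X_n)+W_n,\qquad \eta_{n+1}=\Phi(\eta_n),$$
where the $W_n,W_n'$ are standard Gaussian vectors, independent of each other and of $X_0$.

By Bayes' formula, $\eta_n$ is the law of $X_n$ given $Y_0,\dots,Y_{n-1}$, and $\hat\eta_n=\eta_n^{Y_n}$ is the filter.

**Hypothesis (H).** There are constants $a,\beta\ge0$ and $c,\alpha>0$ such that, for all $n$, all $x$ and all $|u|,|u'|\le\beta$,
$$|h_n|\le a,\quad |B_n|\le\beta,\quad |F_n(x,u)-F_n(x,u')|\le|u-u'|,\quad |F_n(x,u)|\le|x|+c,\quad \int e^{3\alpha|x|}\eta_0(dx)\le c.$$

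**Example 1.** With constant noise levels $\sigma^X,\sigma^Y>0$, the model of Theorem 3.3 in [3] is
$$X_{n+1}=X_n+\Big[D(X_n)+\int B(X_n,z)\hat\eta_n(dz)\Big]\Delta t+\sigma^X\sqrt{\Delta t}\,W_n,\qquad Y_n=h(X_n)+\sigma^YW_n',$$
with $D,B,h$ bounded. Divide the state by $\sigma^X\sqrt{\Delta t}$ and the observation by $\sigma^Y$. If $\eta_0$ has an exponential moment, (H) holds with
$$\beta^2=\|B\|_\infty^2\Delta t/(\sigma^X)^2,\qquad a=\|h\|_\infty/\sigma^Y.$$

In order to cover the auxiliary particle system later, we let the algorithm use an inexact drift $T'_\mu=T_\mu+e_n$. Here $e_n$ is a deterministic Borel function with $\sup|e_n|\le\varepsilon_n\le c$. The corresponding map is denoted $\Phi'$. The algorithm is called *exact* if all $\varepsilon_n=0$.

**Definition 1.2** (Particle filter). Let $\mathcal F_n$ be generated by the particles and the observations of index less than $n$. The particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\nu_0=\eta_0$, and independent of the model. For $n\ge1$, the particles $\xi_n^i$ are computed from $\mathcal F_n$ and from fresh random numbers. Given $\mathcal F_n$ they are independent, and the average of their laws is
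$$\nu_n=\Phi'(\eta^N_{n-1}),\qquad\text{where}\quad \eta_n^N=\frac1N\sum_i\delta_{\xi_n^i},\quad \hat\eta_n^N=(\eta_n^N)^{Y_n}.$$

This includes multinomial selection and the genetic selection of [3].

**Definition 1.3** (Closure inequality). Let $0\le\theta<1$ and $\lambda\ge0$. The model satisfies $\mathrm{CI}(\theta,\lambda)$ if, at every time, for all past observations, and whenever $\mathrm{Ent}(\nu|\mu)<\infty$,
$$\mathcal C(\nu,\mu):=\frac12\int\nu^y\big(|T_\nu-T_\mu|^2\big)\,\nu(g_y)\,dy\ \le\ \theta\,\mathrm{Ent}(\nu g|\mu g)+\lambda\,\mathrm{Ent}(\nu|\mu).$$

The left side is the entropy created by a wrong mean field. The quantity $\mathrm{Ent}(\nu g|\mu g)$ is the entropy removed by one observation, since the chain rule gives
$$\int\mathrm{Ent}(\nu^y|\mu^y)\,\nu(g_y)\,dy=\mathrm{Ent}(\nu|\mu)-\mathrm{Ent}(\nu g|\mu g).\tag{3}$$

**Lemma 1.4.** *Under (H), both closures satisfy $\mathrm{CI}(0,\beta^2)$.*

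*Proof.* We have $|T_\nu-T_\mu|^2\le\beta^2\|\nu^\circ-\mu^\circ\|^2\le2\beta^2\mathrm{Ent}(\nu^\circ|\mu^\circ)$. For the filter closure, conclude with (3). ∎

## 2. LOCAL ERRORS AND A FIRST ESTIMATE

We assume (H). In Sections 2 and 3, $C$ denotes a constant which may change from line to line and depends only on $m,r,a,\beta,c,\alpha,\theta$.

Let $\bar g(y)$ and $\underline g(y)$ be the maximum and the minimum of $\varphi(y-u)$ over $|u|\le a$, and put $\Lambda=\bar g/\underline g$. Since $1\le\Lambda(y)\le e^{2a|y|+a^2}$,
$$\int\bar g(y)\Lambda(y)^j\,dy<\infty\qquad\text{for every }j.\tag{4}$$
We shall often use the identity
$$(\nu^y-\mu^y)(f)=\frac{(\nu-\mu)\big(g_y\,(f-\mu^y(f))\big)}{\nu(g_y)}.\tag{5}$$

**Lemma 2.1** (Local errors). *Fix the time, the past observations and $y$. Let $\eta^N$ be the empirical measure of independent variables $\xi^1,\dots,\xi^N$ whose laws have average $\nu$. Then, for all $i$ and $x$,*
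$$E\big[|T_{\eta^N}(\xi^i)-T_\nu(\xi^i)|^2\,\big|\,\xi^i\big]\le C\Lambda^2/N,\tag{6}$$
$$E\big[(\Phi'(\eta^N)(x)-\Phi'(\nu)(x))^2\big]\le C\Lambda^4\,\Phi'(\nu)(x)/N.\tag{7}$$

*Proof.* For either closure, $|T_{\eta^N}(z)-T_\nu(z)|\le|(\eta^N-\nu)(f_z)|$ with a deterministic function $|f_z|\le2\beta\Lambda$. For the filter closure this follows from (5). Given $\xi^i=z$, the vector $N(\eta^N-\nu)(f_z)$ is a sum of $N-1$ independent centered terms and one constant term, all bounded by $4\beta\Lambda$. This proves (6).

Put $k(z)=\varphi(x-T'_\nu(z))\le1$ and $k^N(z)=\varphi(x-T'_{\eta^N}(z))$. Then $\Phi'(\nu)(x)=\nu^y(k)$, and the difference in (7) is
$$\big((\eta^N)^y-\nu^y\big)(k)+(\eta^N)^y(k^N-k).$$
By (5) and the bound $E|(\eta^N-\nu)(f)|^2\le\nu(f^2)/N$, the first term has mean square at most $\Lambda^2\nu^y(k^2)/N\le\Lambda^2\nu^y(k)/N$.

For the second term, note that $|\nabla\varphi(u+v)|^2\le C\varphi(u)$ for $|v|\le2\beta$, and that $|T_{\eta^N}-T_\nu|\le2\beta$. Hence $(k^N-k)^2\le Ck\,|T_{\eta^N}-T_\nu|^2$. By Jensen's inequality, the square of the second term is at most
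$$\frac{C\Lambda}N\sum_ik(\xi^i)\,|T_{\eta^N}(\xi^i)-T_\nu(\xi^i)|^2.$$
By (6), its expectation is at most $C\Lambda^3\nu(k)/N\le C\Lambda^4\nu^y(k)/N$. ∎

The next lemma is the usual induction, carried out in a weighted norm. Its constant is exponential, and we shall use it only far from the origin. Fix a horizon $n$ and put
$$V(x)=e^{\alpha|x|},\qquad \rho^2=\frac1N+\sum_{k<n}\varepsilon_k^2 .$$
Let $E_{\mathbf y}$ be the expectation when the algorithm is run on a fixed sequence $\mathbf y=(y_k)$. Write $\Lambda_k=\Lambda(y_k)$ and $\Pi_k=\prod_{j<k}\Lambda_j$.

**Lemma 2.2.** *For $k\le n$, we have $E_{\mathbf y}\big[\|\nu_k-\eta_k\|_V^2\big]^{1/2}\le C^k\,\Pi_k^4\,\rho$.*

*Proof.* Since $|T'_\mu(x)|\le|x|+2c$, we have $\Phi'(\mu)(V^j)\le C\Lambda\,\mu(V^j)$ for $j\le3$, and likewise for $\Phi$. Therefore $\eta_k(V)$ and $E_{\mathbf y}\nu_k(V^3)$ are at most $C^{k+1}\Pi_k$.

By the Cauchy–Schwarz inequality, $\|f\|_V^2\le\int V^{-1}\int V^3f^2$ for any signed density $f$. So (7) gives
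$$\zeta_k:=E_{\mathbf y}\big[\|\nu_{k+1}-\Phi'(\nu_k)\|_V^2\big]^{1/2}\le C^{k+1}\Pi_{k+1}^3\,\rho .$$

Next, (5) yields
$$\|\nu^y-\mu^y\|_V\le\Lambda\|\nu-\mu\|_V+\Lambda^2\mu(V)\|\nu-\mu\|,\qquad |T'_\nu-T_\mu|\le2\beta\Lambda\|\nu-\mu\|+\varepsilon_k.$$
Moreover $\|\varphi(\cdot-u)-\varphi(\cdot-u')\|_V\le C|u-u'|\max(V(u),V(u'))$. Changing first the measure and then the drift, we get
$$\|\Phi'(\nu)-\Phi(\mu)\|_V\le C\Lambda^2\Big[\|\nu-\mu\|_V+\mu(V)\big(\|\nu-\mu\|+\varepsilon_k\big)\Big].\tag{8}$$
This also holds with $1$ in place of $V$. It holds without $\varepsilon_k$ if $\Phi'$ is replaced by $\Phi$.

Let $u_k$ and $v_k$ be the $L^2$ norms of $\|\nu_k-\eta_k\|$ and $\|\nu_k-\eta_k\|_V$ under $E_{\mathbf y}$. Then $u_0=v_0=0$ and
$$u_{k+1}\le C\Lambda_k^2(u_k+\rho)+\zeta_k,\qquad v_{k+1}\le C\Lambda_k^2\big[v_k+C^{k+1}\Pi_k(u_k+\rho)\big]+\zeta_k .$$
After enlarging $C$, the first recursion gives $u_k\le C^k\Pi_k^3\rho$, and the second then gives the claim. ∎

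## 3. ENTROPY ESTIMATE FOR THE NONLINEAR PARTICLE FILTER

Let $\mathcal H$ be a countable class of Borel functions bounded by 1 and containing the constant 1, and let $\|\mu\|_{\mathcal H}=\sup_{f\in\mathcal H}|\mu(f)|$. Let $\mathcal N(\epsilon,\mathcal H)$ be the supremum, over probability measures $\mu$, of the covering number of $\mathcal H$ in $L^2(\mu)$ at radius $\epsilon$. Put $I(\mathcal H)=\int_0^1\sqrt{\log(1+\mathcal N(\epsilon,\mathcal H))}\,d\epsilon$. For independent variables whose laws have average $\nu$, and any countable class bounded by 1, the maximal inequality of [5], Section 7.3, states that
$$E\|\eta^N-\nu\|_{\mathcal H}^2\le c_0\,I(\mathcal H)^2/N,\tag{9}$$
with a universal constant $c_0$.

**Theorem 3.1.** *Assume (H) and $\mathrm{CI}(\theta,\lambda)$. For $n,N\ge1$ put*
$$\mathcal E_n=\sum_{k=0}^{n-1}(1+\lambda)^{n-1-k}\Big(\frac{n^m}N+n\,\varepsilon_k^2\Big).$$
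*Then $\mathbb E\|\nu_n-\eta_n\|^2\le C\mathcal E_n$, and*
$$\mathbb E\|\eta_n^N-\eta_n\|_{\mathcal H}^2+\mathbb E\|\hat\eta_n^N-\hat\eta_n\|_{\mathcal H}^2\le C\Big(\frac{I(\mathcal H)^2}N+\mathcal E_n\Big).$$
*In particular, the exact algorithm satisfies (1).*

*Proof.* Let $\psi(u,v)=u\log(u/v)-u+v$, so that $0\le\psi(u,v)\le(u-v)^2/v$. For a positive bounded random variable $U$, the difference $E\psi(U,v)-\psi(EU,v)$ does not depend on $v$. Hence, for all $v,v'>0$,
$$E\psi(U,v)\le\psi(EU,v)+E(U-v')^2/v'.\tag{10}$$

*Step 1. A reference flow and three laws.* Let $\mathbb B$ be the centered ball of radius $R$. Define $\mathcal F_k$-measurable probability measures $\mu_k$ by $\mu_0=\eta_0$ and
$$\mu_{k+1}=Z_k^{-1}\big(1_{\mathbb B}\,\Phi(\mu_k)+1_{\mathbb B^c}\,\nu_{k+1}\big),$$
where $Z_k$ is the normalizing constant. This flow follows the exact recursion inside the ball and copies the algorithm outside.

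We consider three laws for $(\xi_k,Y_k)_{k<n}$. Under each of them, $\xi_k$ is drawn from $\mathcal F_k$ by the algorithm. Given $\mathcal F_k$ and $\xi_k$, the observation $Y_k$ has density
$$\eta_kg\ \text{ under }\mathbb P,\qquad \mu_kg\ \text{ under }\tilde{\mathbb P},\qquad \eta_k^Ng\ \text{ under }\mathbb Q.$$
Thus $\mathbb P$ is the true law.

Put $t_k=\|\mu_k-\eta_k\|$. Normalizing a positive measure at most doubles its distance to a probability measure. Hence, by (8),
$$t_{k+1}\le C\Lambda_k^2\,t_k+2e^{-\alpha R}\|\nu_{k+1}-\eta_{k+1}\|_V .$$
Lemma 2.2 gives $E_{\mathbf y}t_k^2\le C^k\Pi_k^8e^{-2\alpha R}\rho^2$. The three observation densities are bounded by $\bar g$. By (4), the expectation of $t_k^2$ under each law is therefore at most $C_1^ke^{-2\alpha R}\rho^2$, where $C_1\ge1$ does not depend on $R$ or $n$.

We choose $R=n(1+\log C_1)/(2\alpha)$. Then $\mathbb B$ has volume at most $Cn^m$, and
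$$E\,t_k^2\le\rho^2/n\qquad\text{for }k\le n,\text{ under }\mathbb P,\ \tilde{\mathbb P}\text{ and }\mathbb Q.\tag{11}$$

*Step 2. One step under $\mathbb Q$.* Since $\log Z_k\le Z_k-1=\int_{\mathbb B}(\Phi(\mu_k)-\nu_{k+1})$,
$$\mathrm{Ent}(\nu_{k+1}|\mu_{k+1})=\int_{\mathbb B}\nu_{k+1}\log\frac{\nu_{k+1}}{\Phi(\mu_k)}+\log Z_k\le\int_{\mathbb B}\psi\big(\nu_{k+1},\Phi(\mu_k)\big).$$
Condition on $\mathcal F_k$, drop the index $k$ from $\nu_k,\mu_k,\xi_k,\eta_k^N$, and let $E$ be the expectation over the draw of $\xi$. Under $\mathbb Q$, the variable $Y_k$ has density $\nu g$. The expectation given $Y_k=y$ is
$$E^y[U]=E[\eta^N(g_y)\,U]/\nu(g_y),$$
which is at most $\Lambda\,E[U]$ when $U\ge0$. Put $\bar\nu=E^y\nu_{k+1}$. The density $\Phi(\mu)$ does not depend on $\xi$. We may thus apply (10) at each $x\in\mathbb B$, with $v=\Phi(\mu)(x)$ and $v'=\Phi'(\nu)(x)$. Using (7) and $\psi\ge0$, we obtain
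$$E^y\,\mathrm{Ent}(\nu_{k+1}|\mu_{k+1})\le\mathrm{Ent}(\bar\nu|\Phi(\mu))+C\Lambda^5n^m/N.\tag{12}$$

To estimate the first term, draw a pair $(\xi,i)$ with weight $g_y(\xi^i)/(N\nu(g_y))$, relative to the law of $\xi$ and the counting measure. Put $\chi=\xi^i$ and $\tau=T'_{\eta^N}(\chi)$. Then $\chi$ has law $\nu^y$, and $\bar\nu$ is the law of $\tau+W$ for an independent standard Gaussian vector $W$.

Compare the law of $(\chi,\tau+W)$ with $\mu^y(dx)\varphi(x'-T_\mu(x))dx'$. Data processing, the chain rule and convexity give
$$\mathrm{Ent}(\bar\nu|\Phi(\mu))\le\mathrm{Ent}(\nu^y|\mu^y)+\tfrac12E|\tau-T_\mu(\chi)|^2 ,$$
where the last expectation refers to the weighted pair. By (6), $E|\tau-T_\nu(\chi)|^2\le C\Lambda^3/N+2\varepsilon_k^2$. Hence, for $0<\delta\le1$,
$$\mathrm{Ent}(\bar\nu|\Phi(\mu))\le\mathrm{Ent}(\nu^y|\mu^y)+\frac{1+\delta}2\,\nu^y\big(|T_\nu-T_\mu|^2\big)+\frac C\delta\Big(\frac{\Lambda^3}N+\varepsilon_k^2\Big).\tag{13}$$

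*Step 3. The recursion.* Define
$$S_k=\mathbb E_{\mathbb Q}\,\mathrm{Ent}(\nu_k|\mu_k),\qquad A_k=\mathbb E_{\mathbb Q}\,\mathrm{Ent}(\nu_kg|\mu_kg)\le S_k,$$
and take $\delta=(1-\theta)/(2n)$. Integrate (12) and (13) against $\nu(g_y)dy$, and use (3), (4), the closure inequality and $n\le n^m$. Starting from $S_0=0$, we find inductively that $S_k$ is finite and that
$$S_{k+1}\le S_k-A_k+(1+\delta)(\theta A_k+\lambda S_k)+C\big(n^m/N+n\varepsilon_k^2\big).$$
We have $1-(1+\delta)\theta\ge(1-\theta)/2$. So $S'_k=S_k+\frac{1-\theta}2\sum_{j<k}A_j$ satisfies
$$S'_{k+1}\le(1+\delta)(1+\lambda)S'_k+C\big(n^m/N+n\varepsilon_k^2\big).$$
As $(1+\delta)^n\le2$, it follows that
$$S_n+\sum_{k<n}A_k\le C\mathcal E_n.\tag{14}$$
Since $\rho^2\le\mathcal E_n$, the bounds (2), (11) and (14) give $\mathbb E_{\mathbb Q}\|\nu_n-\eta_n\|^2\le C\mathcal E_n$.

*Step 4. Return to the true law.* Given $\mathcal F_k$, the variable $\eta_k^N(g_y)$ has mean $\nu_k(g_y)$ and variance at most $\bar g(y)\nu_k(g_y)/N$. By the chain rule, (10) with $v'=\nu_k(g_y)$, and (14),
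$$\mathrm{Ent}(\mathbb Q|\tilde{\mathbb P})=\sum_{k<n}\mathbb E_{\mathbb Q}\,\mathrm{Ent}(\eta_k^Ng|\mu_kg)\le\sum_{k<n}\Big(A_k+\frac CN\Big)\le C\mathcal E_n .$$
The bound $\psi(u,v)\le(u-v)^2/v$ gives $\mathrm{Ent}(\mu_kg|\eta_kg)\le t_k^2\int\bar g\Lambda$. So $\mathrm{Ent}(\tilde{\mathbb P}|\mathbb P)\le C\rho^2$ by (11).

By (2) and the triangle inequality for the Hellinger distance, $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2\le C\mathcal E_n$. Now
$$d\mathbb P\le2\,d\mathbb Q+2(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2\qquad\text{and}\qquad\|\nu_n-\eta_n\|^2\le4 .$$
Therefore $\mathbb E\|\nu_n-\eta_n\|^2\le C\mathcal E_n$. The bound for $\eta_n^N$ follows from (9), applied conditionally on $\mathcal F_n$.

Finally, by (5),
$$\|(\eta_n^N)^y-\eta_n^y\|_{\mathcal H}\le2\Lambda(y)\big(\|\eta_n^N-\nu_n\|_{\mathcal H_y}+\|\nu_n-\eta_n\|\big),\qquad \mathcal H_y=\{g_yf/\bar g(y):f\in\mathcal H\}.$$
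The covering numbers of $\mathcal H_y$ do not exceed those of $\mathcal H$. Given $\mathcal F_n$ and $\xi_n$, the density of $Y_n$ is at most $\bar g$. So (9) and (4) give the bound for $\hat\eta_n^N$. ∎

**Remark.** In Example 1, Lemma 1.4 gives (1) with
$$(1+\lambda)^n\le\exp\big(\|B\|_\infty^2\,n\Delta t/(\sigma^X)^2\big).$$
This exponent involves neither $h$, $\sigma^Y$, $D$ nor the dimension. The Lipschitz condition in $\|\cdot\|_{\mathcal H}$ assumed in [3] is not needed. By Markov's inequality, for given $n$ and $N$, the bound also holds conditionally on the observations, with $C/\epsilon$ in place of $C$, outside a set of observations of probability $\epsilon$.

We turn to the situation of Theorem 3.2 in [3]. The coefficients do not depend on the observations, and
$$X_{n+1}=F_n\big(X_n,\pi_n(B_n(X_n,\cdot))\big)+W_n,\qquad\pi_n=\mathrm{Law}(X_n).$$
An independent system of $d$ particles starts from $\eta_0^{\otimes d}$ and follows this equation without selection, with its empirical measure $\pi_n^d$ in place of $\pi_n$. The $N$ filtering particles also use $\pi_n^d$ in their drift.

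**Theorem 3.2.** *Assume (H) and, as in [3], that $\sup_x|(\mu-\nu)(B_n(x,\cdot))|\le L^B\|\mu-\nu\|_{\mathcal H}$ for all $n$ and all probability measures $\mu,\nu$. Then*
$$\mathbb E\|\eta_n^N-\eta_n\|^2_{\mathcal H}\le C\big(I(\mathcal H)^2+n^{m+1}\big)\Big[\frac1N+\frac{(L^B)^2\,n^2(1+\beta^2)^n}d\Big].$$

*Proof.* The auxiliary system is an exact particle filter for the sensor $h=0$. Put $\varepsilon_k=\min(2\beta,L^B\|\pi_k^d-\pi_k\|_{\mathcal H})$. Theorem 3.1 and Lemma 1.4, or (9) if $k=0$, give
$$\mathbb E\varepsilon_k^2\le C(L^B)^2\big(I(\mathcal H)^2+n^{m+1}\big)(1+\beta^2)^n/d,\qquad k<n.$$
Since $\pi_k$ is deterministic, the signal can be viewed as a model without interaction, which satisfies $\mathrm{CI}(0,0)$. Conditionally on the auxiliary system, the filter has drift errors bounded by $\varepsilon_k$. Apply Theorem 3.1, with $c$ replaced by $\max(c,2\beta)$ and $\mathcal E_n=n^{m+1}/N+n\sum_{k<n}\varepsilon_k^2$, and take the expectation. ∎

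Thus a polynomial number $N$ of filtering particles suffices. The exponential factor concerns only the auxiliary system.

## 4. APPLICATION TO OBSERVED INTERACTIONS

### 4.1. Reduction of the exponent by the sensor

In turbulence measurements, the mean field is built from the velocity, which is also the measured quantity. The next theorem shows what is gained in such a situation.

**Theorem 4.1.** *Assume (H). The exact algorithm satisfies (1) with the following exponents.*

1. *For the filter closure, if $|B_n(x,z)-B_n(x,z')|\le\ell\,|h_n(z)-h_n(z')|$ for all $n,x,z,z'$, one can take $\lambda=\sqrt r\,\ell^2a$.*
2. *Suppose that $B_n(x,z)=L_n(x)h_n(z)$, with matrices $L_n(x)$ of operator norm at most $\ell$, and that*
$$\theta_0:=\ell^2(1+a^2)<1.$$
*For the predictor closure, one can take $\lambda=0$.*
3. *For the filter closure, under the hypotheses of item 2 and if $a\le1$, one can take $\lambda=C_r\ell^2a^4/(1-\theta_0)$, where $C_r$ depends only on $r$.*

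*In items 2 and 3, the constant in (1) also depends on $\theta_0$.*

*Proof.* By Theorem 3.1, it suffices to check a closure inequality in each case. Write $h=h_n$, $q=\nu g$ and $q'=\mu g$.

*Item 1.* We use an integral representation of relative entropy along mixtures, of the kind studied in [14]. Let $s=d\nu/d\mu$. For $t>0$ put
$$\kappa_t=\mu+t\nu,\qquad u_t=\frac{ts}{1+ts},\qquad w=\frac{tq(y)}{q'(y)+tq(y)}.$$
The normalized Bayes update of $\kappa_t$ is $\kappa_t^y=(1-w)\mu^y+w\nu^y$, and $u_t\kappa_t^y=w\nu^y$. So the covariance of $f$ and $u_t$ under $\kappa_t^y$ equals $w(1-w)(\nu^y-\mu^y)(f)$.

Let $v_t(y)=\kappa_t^y(|h-\kappa_t^y(h)|^2)$. A variance is half the mean square distance between two independent copies. Hence the variance of $B_n(x,\cdot)$ under $\kappa_t^y$ is at most $\ell^2v_t(y)$, for every $x$. By the Cauchy–Schwarz inequality,
$$w^2(1-w)^2\,\nu^y\big(|T_\nu-T_\mu|^2\big)\le\ell^2\,v_t(y)\,\kappa_t^y\Big(\big(u_t-\tfrac t{1+t}\big)^2\Big).\tag{15}$$
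Differentiation gives the classical identity $v_t(y)=\mathrm{div}_y\,\kappa_t^y(h)$. Integrating by parts, we get for every $z$
$$\int g_y(z)\,v_t(y)\,dy=\int(y-h(z))\cdot\kappa_t^y(h)\ \varphi(y-h(z))\,dy\le a\sqrt r .$$
Multiply (15) by $(q'+tq)/t^2$ and integrate in $y$. This gives
$$\int\frac{q^2q'^2}{(q'+tq)^3}\,\nu^y\big(|T_\nu-T_\mu|^2\big)\,dy\le\sqrt r\,\ell^2a\int\frac{(s-1)^2}{(1+ts)(1+t)^2}\,d\mu .$$
Now integrate in $t$, using
$$\int_0^\infty\frac{q^2q'^2\,dt}{(q'+tq)^3}=\frac q2,\qquad\int_0^\infty\frac{(s-1)^2\,dt}{(1+ts)(1+t)^2}=s\log s-s+1 .$$
We obtain $\mathcal C(\nu,\mu)\le\sqrt r\,\ell^2a\,\mathrm{Ent}(\nu|\mu)$.

*Item 2.* Put $\Delta=(\nu-\mu)(h)$. By Hoeffding's lemma, for every $u\in\mathbb R^r$,
$$\log\int e^{u\cdot(y-\mu(h))}q'(y)\,dy\le(1+a^2)|u|^2/2 .$$
The last bound in (2), with $u=\Delta/(1+a^2)$, gives
$$|\Delta|^2\le2(1+a^2)\,\mathrm{Ent}(q|q').\tag{16}$$
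Since $\mathcal C(\nu,\mu)\le\ell^2|\Delta|^2/2$, the model satisfies $\mathrm{CI}(\theta_0,0)$.

*Item 3.* Put $f=y\cdot h-|h|^2/2$, so that $|f|\le\omega:=a(|y|+1)$. For $t\in[0,1]$, let $\nu_{(t)}$ and $\mu_{(t)}$ be the probability measures proportional to $e^{tf}\nu$ and $e^{tf}\mu$. They join $\nu$ to $\nu^y$ and $\mu$ to $\mu^y$. As in (5), $\|\nu_{(t)}-\mu_{(t)}\|\le2e^{2\omega}\|\nu-\mu\|$.

The derivatives of $\nu_{(t)}(h)$ and $\mu_{(t)}(h)$ are the covariances of $h$ and $f$ under these two measures. They differ by at most $3a\omega\|\nu_{(t)}-\mu_{(t)}\|$. Therefore
$$|(\nu^y-\mu^y)(h)-\Delta|\le6a^2(|y|+1)\,e^{2(|y|+1)}\|\nu-\mu\| .$$
With (16) and Pinsker's inequality, this yields for $0<\epsilon\le1$
$$\mathcal C(\nu,\mu)\le(1+\epsilon)\,\theta_0\,\mathrm{Ent}(q|q')+\frac{C_r\ell^2a^4}{2\epsilon}\,\mathrm{Ent}(\nu|\mu).$$
Take $\epsilon=(1-\theta_0)/2$, so that $(1+\epsilon)\theta_0\le(1+\theta_0)/2<1$. ∎

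**Application 1** (Precise sensor). In Example 1, suppose that $|B(x,z)-B(x,z')|\le L|h(z)-h(z')|$. Then $\ell=L\sigma^Y\sqrt{\Delta t}/\sigma^X$, and item 1 gives
$$\lambda=\sqrt r\,L^2\|h\|_\infty\,\sigma^Y\Delta t/(\sigma^X)^2 .$$
However strong the interaction is, the exponent tends to zero with $\sigma^Y$.

**Application 2** (Fast sampling). Suppose that $B(x,z)=L(x)h(z)$ with $\|L(x)\|\le L$. Take $\sigma^Y=\varsigma/\sqrt{\Delta t}$, as in the discretization of a continuous observation with noise level $\varsigma$. Then
$$\theta_0=L^2(\varsigma^2+\|h\|_\infty^2\Delta t)/(\sigma^X)^2 .$$
If $L\varsigma<\sigma^X$ and $\Delta t$ is small, the error of the predictor closure grows at most polynomially. For the filter closure, the exponent per unit of time is $\lambda/\Delta t=O(\Delta t)$.

### 4.2. Lower bounds

Call *sampling estimator* any function of $Y_0,\dots,Y_{n-1}$, of $N$ independent draws from $\eta_0$, and of independent random numbers. It may use the coefficients of the model, but it sees $\eta_0$ only through the draws. The particle estimate $\eta_n^N(f)$ is an example.

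**Proposition 4.2.** *Let $m=r=1$. Below, the risk of an estimator is its larger mean square error under the two initial laws $\mathcal N(\vartheta,1)$, $\vartheta\in\{0,N^{-1/2}\}$.*

1. *Let $h=0$, $F(x,u)=u$ and $B(x,z)=\beta\,\mathrm{sign}(z)$. For fixed $n$, the risk of any sampling estimators of $\eta_n(\mathrm{sign})$ satisfies*
$$\liminf_{N\to\infty}N\cdot\mathrm{risk}\ge(2\beta^2/\pi)^n/(10\pi).$$
2. *Let $\ell>1$ and $0<a\le1$. For every large $n$, there are an integer $N$ and a model with predictor closure and $B(x,z)=\ell h(z)$ such that every sampling estimator of $\eta_n(h)$ has risk at least $\exp((\ell-1)n^{1/4})/N$. This model satisfies (H) with the given $a$ and with constants independent of $n$.*

Item 1 shows that the exponential factor cannot be removed in general. Since $a$ is arbitrarily small in item 2, the threshold 1 for $\theta_0$ cannot be increased.

*Proof.* We use Le Cam's two-point argument (see [15]). Suppose that two laws differ by at most $3/5$ on every event, and let $s_0,s_1$ be real numbers. Any statistic $S$ then satisfies $|S-s_j|\ge|s_1-s_0|/2$ with probability at least $1/5$ under the $j$th law, for $j=0$ or $j=1$. Hence
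$$\max_jE_j|S-s_j|^2\ge|s_1-s_0|^2/20.\tag{17}$$
The two laws of the $N$ initial draws have relative entropy $1/2$, so they differ by at most $1/2$ on every event.

*Item 1.* The observations carry no information. We have $\eta_k=\mathcal N(\vartheta_k,1)$ with $\vartheta_{k+1}=\beta\,\eta_k(\mathrm{sign})$. So $\eta_n(\mathrm{sign})\sim\sqrt{2/\pi}\,(\beta\sqrt{2/\pi})^n\vartheta$ as $\vartheta\to0$, and (17) applies.

*Item 2.* Let $\gamma=n^{-3/4}$ and $N=\lceil n^2e^{2\ell\gamma n}\rceil$, and write $[u]_b$ for the projection of $u$ on $[-b,b]$. Let $\mathcal N(z_k,P_k)$ be the Kalman predictor, as a function of $Y_0,\dots,Y_{k-1}$, for the model
$$X_0\sim\mathcal N(0,1),\qquad X_{k+1}=X_k+W_k,\qquad Y_k=\gamma X_k+W'_k .$$
Our model is defined by
$$h(x)=[\gamma x]_a,\qquad F_k(x,u)=x+[u-\ell\gamma z_k]_{1/n}.$$
We have $P_0=1$ and $P_{k+1}=1+P_k/(1+\gamma^2P_k)$. So $P_k$ is at most the fixed point $P$, which satisfies $P(P-1)=\gamma^{-2}$. It follows that $P_k\le2/\gamma$ and $(1+\gamma^2P_k)^{-1}\ge1-1/P\ge1-\gamma$.

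Consider first the *linear model*, where $h(x)$ is replaced by $\gamma x$ in the sensor and in $B$. Its predictor is $\mathcal N(z_k+\vartheta_k,P_k)$, with
$$\vartheta_0=\vartheta,\qquad\vartheta_{k+1}=\frac{\vartheta_k}{1+\gamma^2P_k}+[\ell\gamma\vartheta_k]_{1/n}.$$
For $k\le n$ we have $0\le\vartheta_k\le\vartheta e^{\ell\gamma k}\le1/n$. The projection is thus inactive for large $n$, and $\vartheta_n\ge\vartheta(1+(\ell-1)\gamma)^n$. The two laws of the draws and observations have relative entropy at most $\frac12+\frac12\sum_{k<n}\gamma^2\vartheta_k^2=\frac12+o(1)$.

We now compare our model with the linear one, for the same $\vartheta$. Expectations refer to our model. There, $X_k$ lies within distance 2 of a $\mathcal N(0,k+1)$ variable, so
$$\epsilon:=\max_{k\le n}\mathbb E|h(X_k)-\gamma X_k|^2\le e^{-c_1\sqrt n}$$
for large $n$, with $c_1>0$. Let $J_k$ be the relative entropy of the law of $(Y_0,\dots,Y_{k-1},X_k)$ with respect to its law in the linear model. Put $D_k=\mathbb E|\eta_k(h)-\gamma(z_k+\vartheta_k)|^2$.

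By (2), the squared difference between the means of a measure and of a Gaussian law of variance $P_k$ is at most $2P_k$ times their relative entropy. Together with the chain rule, this gives
$$D_k\le2\epsilon+4\gamma^2P_kJ_k\le2\epsilon+8\gamma J_k,\qquad J_{k+1}\le J_k+\tfrac12\epsilon+\tfrac12\ell^2D_k,\qquad J_0=0 .$$
Since $\gamma n=n^{1/4}$, both $J_n$ and $D_n$ are at most $e^{-c_1\sqrt n/2}$ for large $n$.

The two laws of the data in our model therefore differ by at most $1/2+o(1)$ on every event. Apply (17) to the estimator minus $\gamma z_n$, with $s_0=0$ and with $s_1=\gamma\vartheta_n$ computed for $\vartheta=N^{-1/2}$. As $s_1\ge e^{-O(n^{1/4})}$, we have $\sqrt{D_n}=o(s_1)$. For large $n$, the risk is then at least
$$\frac{s_1^2}{25}\ge\frac{\gamma^2(1+(\ell-1)\gamma)^{2n}}{25N}\ge\frac{e^{(\ell-1)n^{1/4}}}N.\qquad∎$$

**Proposition 4.3.** *Consider the exact algorithm with multinomial selection. For every large $n$, each of the following holds for some test function $|f|\le1$ and some model with $B=0$ which satisfies (H) with constants depending only on $m$.*

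1. *For some $N$ of order $(n/\sqrt{\log n})^{m+1}$, we have $\mathbb E|(\eta_n^N-\eta_n)(f)|^2\ge1/8$.*
2. *For $N=n^j$, where $j\ge1$ is any fixed integer, we have $\mathbb E|(\eta_n^N-\eta_n)(f)|^p\ge2^{-p}/(5N)$ for all $p\ge1$.*

Item 1 shows that the factor $n^{m+1}$ is optimal up to logarithms. By item 2, for $p>2$ there is no $L^p$ bound $C_n/\sqrt N$ with $C_n$ polynomial and uniform over the class.

*Proof.* In both cases $N\le n^j$ for a fixed $j$. Take $\eta_0$ standard Gaussian and a unit vector $e$. Put
$$\Delta=A\sqrt{\log n},\qquad\tau=\lfloor n/(20\Delta)\rfloor,\qquad n_1=n-2\tau-1,$$
where $A$ is a large constant. Choose points $z_1,\dots,z_K$ in the centered ball of radius $n/10$, at mutual distances greater than $\Delta$. Any $K$ up to a constant times $(n/\Delta)^m$ is possible. For $0\le t\le2\tau$, *cell $i$* at time $n_1+1+t$ is the ball of radius $\Delta/2$ centered at $z_i+(n/2-t\Delta)e$.

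For $k<n_1$, let $F_k(x)=x+e$. Let $F_{n_1}$ send $x$ to the center of cell $\iota(x)$ if $|x|\ge0.6n$, and to $0$ otherwise. Here $\iota$ is a Borel function. Since $X_{n_1}$ is Gaussian, we may prescribe the law of $\iota(X_{n_1})$. For $k>n_1$, let $F_k$ send each cell to the center of its successor, and all other points to $0$.

The centers have norm at most $0.6n$ and component at least $0.3n$ along $e$. Their norms thus decrease by at least $\Delta/2$ at each step, and $|F_k(x)|\le|x|+1$ for all $k$.

Take $h_k=0$ for $k\le n_1+\tau$. At the remaining $\tau$ times, let $h_k$ be a binary digit of the index of the cell, and $0$ outside the cells. Each digit is used at least $\lfloor\tau/\lceil\log_2K\rceil\rfloor$ times.

For $A$ large, outside an event of probability $o(n^{-j})$, the signal and all particles have norm at least $0.6n$ at time $n_1$, and all their later noises have norm less than $\Delta/2$. The signal and every line of descent then keep their index. Averaging the observations of each digit identifies the cell of $X_n$ with error probability $o(n^{-j})$. By Markov's inequality, $\eta_n$ gives this cell a mass at least $1/2$, again outside an event of probability $o(n^{-j})$.

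Let $\Omega$ be the event that no particle at time $n_1+\tau$ descends from a particle at time $n_1$ having the index of the signal. On $\Omega$, apart from the exceptional events, the cell of $X_n$ has $\eta_n$-mass at least $1/2$ and $\eta_n^N$-mass zero. Up to time $n_1+\tau$, the particles are independent of the signal and choose their parents uniformly.

*Item 1.* Take $K$ of order $(n/\Delta)^m$, a uniform index, and $N=\lfloor K\tau/12\rfloor$. Let $M_t$ be the number of ancestors, $t$ generations back, of the population at time $n_1+\tau$. Then
$$E[M_{t+1}|M_t]=N\big(1-(1-1/N)^{M_t}\big)\le M_t-M_t(M_t-1)/(3N).$$
So $x_t=EM_t-1$ satisfies $x_{t+1}\le x_t-x_t^2/(3N)$, which gives $x_\tau\le3N/\tau\le K/4$. Hence $\mathbb P(\Omega)\ge3/4-1/K$. For large $n$, the expected sum over the cells of the squared errors is therefore at least $1/8$. Giving independent random signs to the cells, we find a function $f$ as required.

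*Item 2.* Take $K=2$, give index 1 the probability $1/(2N)$, and let $f$ be the indicator of cell 1 at time $n$. With probability at least $1/(4N)$, the signal has index 1 at time $n_1$ and no particle does. The claim follows. ∎

## 5. OUTCOMES AND FURTHER DEVELOPMENTS

In mean square and on average over the observations, the unspecified constants of Theorems 3.2 and 3.3 in [3] can be replaced by a polynomial in time multiplied by an explicit exponential. The exponential comes from the interaction alone. The closure inequality gives a quantitative meaning to closure by observations: it compares the entropy created by a wrong mean field with the entropy removed by one measurement.

The results have limits. They concern time marginals and observations generated by the model. The prefactor $C$ depends on the sensor, the dimensions and the time step. The lower bounds use the whole class (H), which is wider than Example 1, and the examples of Propositions 4.2(2) and 4.3 depend on the horizon.

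For the filter closure we obtain a small exponent, and we have not proved that it can be taken equal to zero. We have also not treated the localization to balls along an acquisition path, nor diffusion coefficients depending on the law. Both would be needed to cover the turbulence models of [3].
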